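# When can conformal p-values be aggregated as if they were independent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal p-values that share a calibration set are dependent, so the threshold of an aggregation rule is usually simulated anew for each calibration size. We determine how much coverage is lost when the threshold for independent p-values is used instead. With $m$ p-values and $n$ calibration points, the largest loss over all monotone rules has exact order $\min(1,m\sqrt{\log m}/n)$, and the upper bound has small explicit constants. Over envelope rules, the exact order is $\min(1,m\log\log m/n)$. In particular, the familiar condition $m/n\to0$ does not suffice: a classical convex minorant statistic can still exclude the true label with probability tending to one. In the critical regime, we place the worst miscoverage of monotone rules between two Gaussian curves with constants $1/\sqrt3$ and $1/\sqrt2$.

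## 1 Introduction

Fermanian, Hebiri and Salmon (2025) classify an item observed $m$ times by aggregating $m$ class-conditional conformal p-values. Their thresholds depend on the number $n$ of calibration points in the class, and so vary from class to class. For voting they offer a shortcut: a Binomial quantile, which treats the p-values as independent, costs at most $(m-1)\min(1,\alpha m)/(n+1)$ in coverage. Their experiments, however, favor rules that use the whole vector of p-values, and for these no shortcut is given.

We ask whether the shortcut works for every such rule, and at what price. Without a restriction on the rule, the price is of order $m^2/n$. We show that monotonicity alone removes almost a factor $m$, and we identify the factor that remains.

**Setting.** Fix a class with $n$ calibration scores. The p-value of an observation is the fraction of these scores that exceed its own, with ties broken at random. We assume that the $n+m$ scores are exchangeable when this class is the true one. The sorted vector $P$ of p-values is then uniform on
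$$A_{n,m}=\mathcal O_m\cap\{0,\tfrac1n,\dots,1\}^m,\qquad \mathcal O_m=\{x:0\le x_1\le\dots\le x_m\le1\}$$
(Fermanian et al., 2025, Section 3). Let $U$ be the sorted vector of $m$ independent uniform variables.

A rule is a Borel region $R\subset\mathcal O_m$, and its prediction set discards the labels whose sorted p-values fall in $R$. Its *nominal level* is $\mathbb P(U\in R)$ and its class-conditional miscoverage is $\mathbb P(P\in R)$. The rule is *monotone* if $x\in R$ and $x'\le x$ coordinatewise imply $x'\in R$. It is an *envelope* if $R=\{x:\exists j,\ x_j<t_j\}$. We study
$$\Delta^{\rm mon}_{n,m}=\sup_{R\text{ monotone}}\big[\mathbb P(P\in R)-\mathbb P(U\in R)\big]$$
and the corresponding supremum $\Delta^{\rm env}_{n,m}$ over envelopes.

**Notation.** We write $N=n+1$, $M=m+1$, $L=\log m$ and $\varepsilon=M/n$. The usual conformal p-values are $P^+=(nP+1)/N$. The spacings of $x\in\mathcal O_m$ are the $M$ differences $x_j-x_{j-1}$, with $x_0=0$ and $x_M=1$. The standard normal cdf and density are $\Phi$ and $\varphi$, and $I=\varphi\circ\Phi^{-1}$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

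**Contributions.**

**1.** We show that duplicating one point of a uniform sample changes the probability of any monotone event of the sorted sample by $O(\sqrt{\log m}/m)$ (Section 3).

**2.** We give an explicit finite-sample guarantee for all monotone rules, prove that its order is optimal for all $n$ and $m$, and describe the transition at $n\asymp m\sqrt{\log m}$ (Section 4).

**3.** We find the exact order of the loss for envelopes, which is smaller but still exceeds $m/n$ (Section 5).

## 2 Background and related works

### 2.1 Joint law of conformal p-values

We use two representations of $P$ (Gazin, Blanchard and Roquain, 2024).

* **Urn.** The vector $nP$ lists in order the colors $Z_1,\dots,Z_m$ drawn from a Pólya urn started with one ball of each color $0,\dots,n$. Equivalently, $Z_{k+1}$ is a fresh uniform color with probability $N/(N+k)$, and copies each earlier draw with probability $1/(N+k)$.
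* **Coupling.** One may take $P_j=\frac1n\sum_{i\le n}\mathbf 1\{V_i\le U_j\}$, where the $V_i$ are i.i.d. uniform and independent of $U$.

Any rule can be calibrated by simulating this law, as in Gazin, Heller, Roquain and Solari (2025), Fermanian et al. (2025) and Song, Jin and Candès (2026).

### 2.2 Calibration under independence

Bates et al. (2023) prove that conformal p-values are positively dependent, which protects Simes' rule. They also show that Fisher's rule and similar sums lose their level when $m/n\to\gamma>0$, by an amount that vanishes with $\gamma$. Gazin (2024) shows that when $m/n\to0$, the empirical process of the p-values has the same limit as under independence. These results concern particular statistics, or fixed continuous functionals of that process.

The only earlier bound we know that is uniform over rules is the birthday bound: the urn makes a copy with probability at most $m^2/(2N)$. This order cannot be improved for general regions. Indeed, the probability of having no ties is $\prod_{k<m}\frac{N-k}{N+k}$ for the urn and $\prod_{k<m}\frac{N-k}{N}$ for independent colors.

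| Rules | Examples | Worst loss (capped at 1) | Reference |
|---|---|---|---|
| Votes | Binomial vote | $O(m/n)$ | Fermanian et al. |
| Envelopes | templates, quantile envelope | $\asymp m\log\log m/n$ | Theorem 4 |
| Monotone | area scores, Fisher, Stouffer | $\asymp m\sqrt{\log m}/n$ | Theorems 1, 2 |
| Arbitrary | number of ties | $O(m^2/n)$ | birthday bound |

*Table 1: Cost of calibrating under independence, in the worst case over each family. The last row compares with independent p-values on the grid.*

## 3 Effect of a tie on a monotone rule

The urn differs from an independent sample only through its copies. This section measures the effect of one copy. All proofs are in Appendix A.

**Block decomposition.** The following result extends work of Sparre Andersen and Spitzer.

**Lemma 1** (Abramson and Pitman, 2011, Theorem 1). *Let $X_1,\dots,X_d$ be exchangeable. Cut the sequence into consecutive blocks whose lengths are the cycle lengths of an independent uniform permutation of $d$ elements. Rotate each block cyclically so that its partial sums stay on or above their chord, and sort the blocks by increasing mean, resolving any ambiguity uniformly at random. The resulting sequence has the law of $X$.*

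We may therefore regard an exchangeable sequence as coming with such blocks. Their chords form the greatest convex minorant of its partial sums. Their number is a sum of independent Bernoulli$(1/i)$ variables, $i\le d$. Since a uniform permutation has on average $1/\ell$ cycles of length $\ell$,
$$\mathbb E\sum_{\text{blocks}}\psi(\text{length},\text{sum})=\sum_{\ell=1}^d\frac1\ell\,\mathbb E\,\psi(\ell,X_1+\dots+X_\ell).\tag{1}$$

**A convex minorant score.** For $x\in\mathcal O_m$, let
$$T(x)=M^2\min\Big\{\sum_{j=1}^M(h_j-h_{j-1})^2:\ h_0=h_M=0,\ \ h_j\le x_j-\tfrac jM\ \text{ for } j\le m\Big\}.$$
This function is nonincreasing, so $\{T>t\}$ is a monotone rule. The spacings of $U$ are exchangeable, and we let $K$ be their number of blocks.

**Lemma 2.** *As $m\to\infty$, the variables $(T(U)-L)/\sqrt{3L}$ and $(T(U)-K)/\sqrt{2L}$ are uniformly integrable, and each converges in law to $\mathcal N(0,1)$.*

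The score $T$ and the first limit are variants of those of Groeneboom and Pyke (1983), who treat both the one-sample and the two-sample case.

**Key lemmas.** The first bound holds for all sample sizes.

**Lemma 3.** *Let $H=(H_0,\dots,H_n)$ be exchangeable and nonnegative, with constant total $k$. Suppose that $S_\ell=\sum_{i<\ell}H_i$ has variance $w\frac\ell N(1-\frac\ell N)$. Let $g:\{0,\dots,n\}\to[0,1]$ be a random nonincreasing function, possibly depending on $H$, whose variance under the uniform law on colors has expectation at most $\tau^2$. Then*
$$\Big|\mathbb E\sum_{i=0}^n\Big(H_i-\frac kN\Big)g(i)\Big|\le\tau\sqrt{w\log N}.$$
*If $m\le N$, the left side is also at most $2k/m+\tau\sqrt{w\log m}$.*

The second bound has a better asymptotic constant. Let $U^*$ be the sorted version of $(W_1,W_1,W_3,\dots,W_m)$, where the $W_j$ are i.i.d. uniform.

**Lemma 4.** *There is a nonnegative sequence $\eta_m\to0$ such that, for all $m\ge2$ and all nonincreasing $f:\mathcal O_m\to[0,1]$,*
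$$|\mathbb Ef(U^*)-\mathbb Ef(U)|\le\frac{\sqrt{2\log m}}{m}\Big(I\big(\mathbb Ef(U)\big)+\eta_m\Big).$$

The idea is that, given the convex minorant, a tie can only push the sorted p-values upward. A monotone rule can therefore gain rejections only through the minorant, which has about $\log m$ faces.

## 4 Monotone aggregation

### 4.1 Finite-sample guarantee

**Theorem 1.** *For all $n,m\ge1$ and all nonincreasing $f:\mathcal O_m\to[0,1]$,*
$$|\mathbb Ef(P)-\mathbb Ef(U)|\le\frac m{n+1}\Big(2+\frac\pi4\sqrt{\log m}\Big).$$
*For the usual conformal p-values,*
$$\sqrt{\mathbb Ef(P^+)}\le\sqrt{\mathbb Ef(U)}+\delta_{n,m},\qquad \delta_{n,m}=\frac{\pi m\sqrt{\log(n+1)}}{4(n+1)}.$$

The proof replaces the urn draws one at a time and hides each change among the draws that are already independent. A similar hiding device is used in sample amplification (Axelrod et al., 2020), where the cost grows with the number of colors.

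**Remark.** Suppose that $\delta_{n,m}\le\sqrt\alpha$. Applied to $P^+$, any monotone rule of nominal level $(\sqrt\alpha-\delta_{n,m})^2$ has coverage at least $1-\alpha$ in every class with at least $n$ calibration points. For $m=100$ and $n=10^4$, nominal level $0.085$ thus guarantees coverage $0.9$. The birthday bound allows a loss of about $0.5$ in this case.

**Remark.** The unsorted p-values are exchangeable. By averaging over permutations, Theorem 1 therefore also covers monotone rules that are not symmetric, such as weighted combinations.

### 4.2 Optimality and the critical regime

**Theorem 2.** *For all $n,m\ge1$,*
$$\Delta^{\rm mon}_{n,m}\asymp\min\Big(1,\frac{m\sqrt{\log(2m)}}n\Big).$$

At a fixed nominal level, the score $T$ is close to the worst case.

**Theorem 3.** *Fix $\alpha\in(0,1)$. Let $m\to\infty$ with $n>m$ and $m\sqrt{\log m}/n\to\lambda\in[0,\infty]$.*

*(i) If $t_\alpha$ is the $(1-\alpha)$-quantile of $T(U)$, then*
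$$\mathbb P(T(P)>t_\alpha)\to\Phi\big(\Phi^{-1}(\alpha)+\lambda/\sqrt3\big).$$

*(ii) Every sequence of monotone rules $R_m$ of nominal level at most $\alpha$ satisfies*
$$\limsup\mathbb P(P\in R_m)\le\Phi\big(\Phi^{-1}(\alpha)+\lambda/\sqrt2\big).$$

For $\alpha=0.1$ and $\lambda=1$, the worst asymptotic miscoverage lies between $0.24$ and $0.29$.

**Remark.** The usual "$+1$" correction does not prevent this failure. We have $P\le P^+\le P+1/n$, and adding $1/n$ maps $A_{n,m}\cap\{x_m<1\}$ bijectively onto $A_{n,m}\cap\{x_1>0\}$. Hence, for monotone $R$,
$$0\le\mathbb P(P\in R)-\mathbb P(P^+\in R)\le\mathbb P(P_1=0)=\frac m{n+m}.$$
So Theorem 3 also holds for $P^+$ whenever $m/n\to0$.

## 5 Envelope methods

The sorted p-values fluctuate on about $\log m$ dyadic scales. The score $T$ adds up a small excess of variance from every scale. An envelope reacts only to the most extreme scale, and it loses less.

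**Theorem 4.** *For all $n,m\ge1$,*
$$\Delta^{\rm env}_{n,m}\asymp\min\Big(1,\frac{m\log\log(16m)}n\Big).$$
*The upper bound also holds for $|\mathbb P(P\in R)-\mathbb P(U\in R)|$.*

One step of the upper bound uses the disjointness of the events "only this scale is violated". This follows the spirit of the bounds of Nazarov (2003) and Kane (2014) for intersections of half-spaces.

**Remark.** Take $n\sim m(\log m)^{1/4}$. Then all envelopes calibrated under independence are asymptotically valid, uniformly, while the rule $\{T>t_\alpha\}$ has coverage tending to zero.

## 6 Conclusion and limitations

Calibration under independence is asymptotically safe for all monotone rules exactly when $n\gg m\sqrt{\log m}$, and for all envelopes exactly when $n\gg m\log\log m$.

We have not closed the gap between $1/\sqrt3$ and $1/\sqrt2$ in Theorem 3, nor computed the constants in Theorem 4. The lower bounds concern the worst rule of each family, and a given rule may lose less. Scores that are not monotone, such as the $\ell^2$ distance to the diagonal, are not covered. Like the exact calibration it replaces, the shortcut requires exchangeability of the $n+m$ scores.

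## A Proofs

### A.1 Preliminary results

**Interpolation.** Fix a nonincreasing $f:\mathcal O_m\to[0,1]$, and let $F(z)$ be its value at the sorted vector $z/n$. Let $W_1,\dots,W_m$ be i.i.d. uniform and independent of the urn, and put $Z'_j=\min(n,\lfloor NW_j\rfloor)$. Define
$$\beta_k=\mathbb EF(Z_1,\dots,Z_k,Z'_{k+1},\dots,Z'_m).$$
We have $|Z'_j/n-W_j|\le1/N$. Shifting $W_j$ by $\pm1/N$ and clipping to $[0,1]$ changes its law by $1/N$ in total variation. By monotonicity,
$$\beta_m=\mathbb Ef(P),\qquad|\beta_0-\mathbb Ef(U)|\le m/N.\tag{2}$$
For $k<m$, let $H$ be the histogram of $Z_1,\dots,Z_k$, and let
$$g_k(i)=\mathbb E\big[F(Z_1,\dots,Z_k,i,Z'_{k+2},\dots,Z'_m)\mid Z_1,\dots,Z_k\big].$$
The next draw has color $i$ with probability $(1+H_i)/(N+k)$. Therefore
$$\beta_{k+1}-\beta_k=\frac1{N+k}\,\mathbb E\sum_{i=0}^n\Big(H_i-\frac kN\Big)g_k(i).\tag{3}$$
The vector $H$ is exchangeable and $S_\ell\sim\mathrm{BetaBin}(k,\ell,N-\ell)$. So Lemma 3 applies with $w=k(N+k)/(N+1)$.

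**The score $T$.** The minimum defining $T(x)$ is attained at the greatest convex minorant $h^*$ of $j\mapsto x_j-j/M$. Indeed, write $\nabla h_j=h_j-h_{j-1}$. For feasible $h$,
$$\langle\nabla h^*,\nabla h-\nabla h^*\rangle=\sum_{j\le m}(\nabla h^*_j-\nabla h^*_{j+1})(h_j-h^*_j)\ge0,$$
because the first factor vanishes off the vertices of $h^*$, and both factors are nonpositive at a vertex.

Let $\ell_b$ and $D_b$ be the lengths and sums of the blocks of spacings of $U$. Given the lengths, $(D_b)$ is Dirichlet$(\ell_1,\dots,\ell_K)$, and
$$T(U)=\sum_bz_b^2,\qquad z_b=\sqrt{\ell_b}\,(\rho_b-1),\qquad\rho_b=MD_b/\ell_b.\tag{4}$$

**Reduction for the lower bounds.** The envelopes $\{x_1<t\}$ with $t\downarrow0$ give $\Delta^{\rm mon}_{n,m}\ge\Delta^{\rm env}_{n,m}\ge m/(n+m)$. In the lower bounds of Theorems 2 and 4, we may thus assume that $m$ is large and $\varepsilon\le1$.

### A.2 Proof of Lemma 2

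Write $D_b=\Gamma_b/\Gamma$, where the $\Gamma_b\sim\mathrm{Gamma}(\ell_b)$ are independent given the lengths. Their sum $\Gamma\sim\mathrm{Gamma}(M)$ is independent of the lengths and of $(D_b)$. We have
$$\frac\Gamma Mz_b=\frac{\Gamma_b-\ell_b}{\sqrt{\ell_b}}-\sqrt{\frac{\ell_b}M}\,\frac{\Gamma-M}{\sqrt M}.$$
The right side has bounded moments, and $\mathbb E(\Gamma/M)^8\ge1$. Together with (1), this gives
$$\mathbb E[z_b^8+\rho_b^8\mid\text{lengths}]\le C,\qquad\mathbb E\sum_b\ell_b^{-1/2}\le C.\tag{5}$$

Let $Q=\sum_b(\Gamma_b-\ell_b)^2/\ell_b$. Expanding the squares gives $Q=(\Gamma/M)^2\,T(U)+(\Gamma-M)^2/M$, so $\mathbb E|Q-T(U)|\le C$. Given the lengths, $Q-K$ is a sum of $K$ independent centered variables with variances $2+6/\ell_b$ and bounded fourth moments. Also $(K-L)/\sqrt L$ is asymptotically standard normal. By (5) and the Berry–Esseen theorem applied conditionally,
$$\Big(\frac{K-L}{\sqrt L},\frac{Q-K}{\sqrt{2L}}\Big)$$
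converges to a pair of independent standard normal variables. Its second moments are bounded, and both claims follow. ∎

### A.3 Proof of Lemma 3

By reversing the colors, or replacing $g$ by $1-g$, it suffices to bound the expectation from above for nondecreasing $g$. Let $\bar H$ be obtained by averaging $H$ over each block of Lemma 1, and let $\bar g$ be the mean of $g$ over the colors. The partial sums of $H$ dominate those of $\bar H$, and the totals agree. Summation by parts gives
$$\sum_i(H_i-k/N)g(i)\le\sum_i(\bar H_i-k/N)(g(i)-\bar g).$$

Fix $a\ge0$. By (1), the blocks of length at most $a$ contribute in expectation at most
$$\sum_{\ell\le a}\frac1\ell\,\mathbb E|S_\ell-k\ell/N|\le\frac{2ka}N.$$
For the longer blocks we compute as in Soloff, Guntuboyina and Pitman (2019):
$$\mathbb E\sum_{i\text{ in long blocks}}(\bar H_i-k/N)^2=\sum_{a<\ell\le N}\frac{\operatorname{Var}S_\ell}{\ell^2}=\frac wN\,\Sigma_a,\qquad\Sigma_a=\sum_{a<\ell\le N}\Big(\frac1\ell-\frac1N\Big).$$
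By Cauchy–Schwarz, they contribute at most $\tau\sqrt{w\Sigma_a}$. Finally $\Sigma_0\le\log N$, and for $m\le N$ a comparison with an integral gives
$$\Sigma_{N/m}\le\frac{m-1}N+\log m-\Big(1-\frac1m\Big)\le\log m.\qquad∎$$

### A.4 Proof of Lemma 4

Replacing $f(x)$ by $1-f(1-x_m,\dots,1-x_1)$ changes the sign of the difference, and $I(1-a)=I(a)$. So it suffices to bound $\mathbb Ef(U^*)-\mathbb Ef(U)$ from above.

Let $\tilde U\in\mathcal O_m$ have one uniformly chosen spacing equal to zero, the others being uniform on the simplex. Given that the zero is neither first nor last, $\tilde U$ has the law of $U^*$. Hence $\mathbb Ef(U^*)\le\mathbb Ef(\tilde U)+2/M$. The spacings of $\tilde U$ are exchangeable, and distinct subsets of them have distinct means almost surely. We build $\tilde U$ by Lemma 1, where no ambiguity then arises.

Given the lengths, the zero falls in block $b$ with probability $\ell_b/M$. Overall, it falls in a block of length one with probability $1/M$. Suppose that it falls in a block $b$ with $\ell_b\ge2$. The construction then differs from that of $U$ in two ways.

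* The block sums are Dirichlet with the parameter $\ell_b$ lowered by one. Their density with respect to the original law is $(\ell_b-1)/(mD_b)$.
* The proportions within block $b$ are uniform on the boundary of the simplex instead of its interior. They remain independent of the block sums and of the proportions in other blocks.

All facets of the simplex are at the same distance from its center $o$. By radial projection, a uniform boundary point can therefore be written $o+t(u-o)$, with $u$ uniform in the simplex and $t\ge1$. Replace it by $u$. This preserves the order of the blocks and their rotations, and divides the heights above the chord of block $b$ by $t$. The path goes down, so $f$ can only increase. Consequently,
$$\mathbb Ef(U^*)\le\frac3M+\mathbb E[f(U)\Lambda],\qquad\Lambda=\sum_b\frac{\ell_b}M\,\frac{\ell_b-1}{mD_b}=\frac1m\sum_b\frac{\ell_b-1}{\rho_b}.$$

Since $\sum_b\ell_b(\rho_b-1)=0$, we have $m(\Lambda-1)=1+T(U)-K+\sum_br_b$, where
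$$r_b=\frac{\ell_b-1}{\rho_b}-\ell_b+\ell_b(\rho_b-1)-z_b^2+1=\frac{z_b(1-z_b^2)}{\sqrt{\ell_b}\,\rho_b}.$$
Condition on the lengths. If $\ell_b\ge3$, the Beta law gives $\mathbb E\rho_b^{-2}\le9/2$, so $\mathbb E|r_b|\le C\ell_b^{-1/2}$ by (5). If $\ell_b\le2$, the same bound follows from the first expression, since $\mathbb E[(\ell_b-1)/\rho_b]\le\ell_b$. Thus $\mathbb E\sum_b|r_b|\le C$, and
$$\mathbb Ef(U^*)-\mathbb Ef(U)\le\frac Cm+\frac{\sqrt{2L}}m\,\mathbb E[f(U)\chi],\qquad\chi=\frac{T(U)-K}{\sqrt{2L}}.$$
By Lemma 2, $\chi$ can be coupled with a standard normal $G$ so that $\mathbb E|\chi-G|\to0$. Among variables $Y\in[0,1]$ of mean $a$, the expectation $\mathbb E[YG]$ is largest for $Y=\mathbf 1\{G>-\Phi^{-1}(a)\}$, where it equals $I(a)$. Taking $Y=f(U)$ concludes the proof. ∎

### A.5 Proof of Theorem 1

Given $Z_1,\dots,Z_k$, the function $F$ is symmetric in the $m-k$ independent colors $Z'_j$. Its centered conditional expectations given each of them are $g_k(Z'_j)-\bar g_k$, and these are orthogonal. By Bessel's inequality, Lemma 3 applies with $\tau^2=\beta_k(1-\beta_k)/(m-k)$. We also have
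$$\frac{\sqrt w}{N+k}\le\frac{\sqrt k}N,\qquad\sum_{k<m}\sqrt{\frac k{m-k}}\le\int_0^m\sqrt{\frac x{m-x}}\,dx=\frac{\pi m}2.$$

The first claim is trivial if $m>N$. Otherwise, (3) gives
$$|\beta_{k+1}-\beta_k|\le\frac1N\Big(\frac{2k}m+\frac12\sqrt{\frac{k\log m}{m-k}}\Big).$$
Summing over $k$ and using (2) proves it.

For the second claim, define $F$ with $(z+1)/N$ in place of $z/n$. Then $\beta_m=\mathbb Ef(P^+)$ and $\beta_0\le\mathbb Ef(U)$. Put $d_k=N^{-1}\sqrt{k\log N/(m-k)}$. The first bound of Lemma 3 gives
$$\beta_{k+1}\le\beta_k+d_k\sqrt{\beta_k}\le\big(\sqrt{\beta_k}+d_k/2\big)^2,$$
and $\sum_kd_k/2\le\delta_{n,m}$. ∎

### A.6 Proofs of Theorem 2 and Theorem 3(i)

The upper bound of Theorem 2 follows from Theorem 1. From now on, $m$ is large and $\varepsilon\le1$.

Let $\mathcal F$ be generated by the $\ell_b$ and $D_b$. Given $\mathcal F$, let $n\hat D$ be multinomial$(n,D)$, and put $\xi_b=M(\hat D_b-D_b)/\sqrt{\ell_b}$. Apply Lemma 1 to the spacings of $P$ in the coupling representation. This shows that $T(U)$ and $T(P)$ have the respective laws of
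$$T^0=\|z\|^2,\qquad T^1=\|z+\xi\|^2.$$

Given $\mathcal F$, the vector $\xi$ is the mean of $n$ i.i.d. centered vectors $\theta_i$. Their covariance satisfies $\Sigma\preceq M\operatorname{diag}(\rho_b)$, and $\mathbb E[\|\theta_1\|^4\mid\mathcal F]\le16M^3\sum_b\rho_b/\ell_b$. It follows that
$$\mathbb E[\langle z,\xi\rangle^2\mid\mathcal F]\le\varepsilon\sum_bz_b^2\rho_b,\qquad\mathbb E[\|\xi\|^2\mid\mathcal F]=\varepsilon V,\quad V=\sum_b\rho_b(1-D_b),$$
$$\operatorname{Var}(\|\xi\|^2\mid\mathcal F)\le\frac{\mathbb E[\|\theta_1\|^4\mid\mathcal F]}{n^3}+\frac{2\operatorname{tr}\Sigma^2}{n^2}\le16\varepsilon^3\sum_b\frac{\rho_b}{\ell_b}+2\varepsilon^2\sum_b\rho_b^2.$$
By (5) and the identity $\rho_bD_b=\rho_b^2\ell_b/M$, we have $\mathbb E|V-K|\le C$ and $\mathbb EV^2\le CL^2$. Hence
$$T^1-T^0=\varepsilon L\,(1+o_{\mathbb P}(1))+O_{\mathbb P}(\sqrt{\varepsilon L}),\qquad\mathbb E(T^1-T^0)^2\le C\varepsilon L(1+\varepsilon L).\tag{6}$$

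**Theorem 3(i).** By Lemma 2, $(t_\alpha-L)/\sqrt{3L}\to-\Phi^{-1}(\alpha)$. By (6), $(T^1-T^0)/\sqrt{3L}\to\lambda/\sqrt3$ in probability, including when $\lambda=\infty$. The limit follows from Lemma 2 and Slutsky's lemma.

**Lower bound of Theorem 2.** Let $\omega=A\max(\sqrt L,\varepsilon L)$ with $A\ge1$, and let $f=\Phi((T-L)/\omega)$. This function is a mixture of indicators of monotone rules. Using $\Phi(a+b)-\Phi(a)\ge\varphi(a)b-b^2$, we get
$$\Delta^{\rm mon}_{n,m}\ge\frac\varepsilon\omega\,\mathbb E\Big[V\varphi\Big(\frac{T^0-L}\omega\Big)\Big]-\frac{\mathbb E(T^1-T^0)^2}{\omega^2}.$$
The event $\{|T^0-L|\le\sqrt L,\ V\ge L/2\}$ has probability at least $c$, and $(1+\varepsilon L)/\omega\le2/A$. By (6), the right side is at least $(c-C/A)\,\varepsilon L/\omega$, with constants independent of $A$. A large fixed $A$ gives $\Delta^{\rm mon}_{n,m}\ge c\min(1,\varepsilon\sqrt L)$. ∎

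### A.7 Proof of Theorem 3(ii)

We may assume $\lambda<\infty$, so that $m/N\to0$. Take $f=\mathbf 1_{R_m}$ in (3).

The copies in the urn partition the first $k$ draws into families, according to a Chinese restaurant process of parameter $N$. Two given draws belong to the same family with probability $1/(N+1)$. Given the partition, the colors of the families are i.i.d. uniform. Write $H=H'+H''$, where $H'$ counts the $k'$ singletons and $H''$ counts the other $k''$ draws.

**Larger families.** Let $w''$ be the sum of their squared sizes. Then $k''\le w''$, and $\mathbb Ew''\le2m^2/N$ because $r^2\le2r(r-1)$ for $r\ge2$. Apply Lemma 3 to $H''$ given the partition, with $w=w''$ and $\tau^2=1/(4(m-k))$. The contribution to (3) is at most
$$\frac1N\Big(\frac{4m}N+\sqrt{\frac{m^2L}{N(m-k)}}\Big).$$
Summed over $k$, this is $O\big((m/N)^2+(m/N)^{3/2}\sqrt L\big)=o(1)$.

**Singletons.** Condition on the partition and on the colors of the larger families. The singletons and the $Z'_j$, $j>k$, form $s=m-k''$ i.i.d. uniform colors. Thus $F$ is a symmetric nonincreasing function of $s$ uniform variables. Let $a$ be its conditional mean, so that $\mathbb Ea=\beta_k$.

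In (3), each singleton $Z_j$ contributes $g_k(Z_j)-\bar g_k$. The conditional mean of this term is the effect of one tie among the $s$ variables. By Lemma 4 and the inequality $k'/s\le k/m$, the singletons contribute at most
$$h_k\,\mathbb E[I(a)+\eta_s],\qquad h_k=\frac{k\sqrt{2L}}{mN},$$
where we set $\eta_1=0$. Concavity gives $\mathbb EI(a)\le I(\beta_k)$. Moreover $\mathbb P(s<m/2)\le4m/N$, so $\mathbb E\eta_s\to0$ uniformly in $k$.

**Summation.** We have shown that $\beta_{k+1}\le\beta_k+h_kI(\beta_k)+e_k$, where
$$e_k\ge0,\qquad\sum_ke_k\to0,\qquad\max_kh_k\to0,\qquad\sum_kh_k\to\lambda/\sqrt2.$$
Let $\gamma_k=\Phi(\Phi^{-1}(\alpha)+\sum_{j<k}h_j)$. Then $\gamma_{k+1}\ge\gamma_k+h_kI(\gamma_k)-h_k^2$, and concavity yields
$$\beta_{k+1}-\gamma_{k+1}\le\big(1+h_kI'(\gamma_k)\big)(\beta_k-\gamma_k)+e_k+h_k^2.$$
Since $I'(\gamma_k)=-\Phi^{-1}(\gamma_k)$ is bounded, the factors are positive for large $m$ and their products are bounded. Finally $\beta_0-\gamma_0\le m/N$ by (2). Hence $\limsup(\beta_m-\gamma_m)\le0$. ∎

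### A.8 Proof of Theorem 4: upper bound

We may assume $m\le N$. For an envelope, $F$ is the indicator that, for some $\ell$, the number of colors below $\ell$ exceeds a fixed bound $b_\ell$. We then say that the point $\ell/N$ is *violated*.

Fix $k<m$. Put $q=m-k$, $y_\ell=\min(\ell,N-\ell)/N$ and $\nu_\ell=g_k(\ell-1)-g_k(\ell)\ge0$, so that $\sum_\ell\nu_\ell\le1$. Summation by parts in (3) gives
$$|\beta_{k+1}-\beta_k|\le\frac1N\,\mathbb E\Big[\Xi\,\Big(1+\sqrt m\sum_{\ell=1}^n\sqrt{y_\ell}\,\nu_\ell\Big)\Big],\qquad\Xi=\max_\ell\frac{|S_\ell-k\ell/N|}{1+\sqrt{my_\ell}}.\tag{7}$$
Write $L_2=\log\log(16m)$.

**Step 1: $\mathbb E\Xi\le C\sqrt{L_2}$.** The variable $S_\ell$ is Binomial$(k,B)$ with $B\sim\mathrm{Beta}(\ell,N-\ell)$. We can write $B=\mathbb E[\Gamma'/N\mid B]$ with $\Gamma'\sim\mathrm{Gamma}(\ell)$. By Jensen's inequality, for $|t|\le1/4$,
$$\mathbb Ee^{tS_\ell}\le\mathbb Ee^{kB(e^t-1)}\le\Big(1-\frac{k(e^t-1)}N\Big)^{-\ell}\le\exp\Big(\frac{tk\ell}N+\frac{3t^2m\ell}N\Big).$$
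By exchangeability, $(S_\ell-k\ell/N)/(N-\ell)$ is a martingale in $\ell<N$. For $0\le i\le\log_2m$, let
$$X_i=2^{-i/2}\max\big\{|S_\ell-k\ell/N|:\ 0\le\ell\le\min(2^iN/m,\,N/2)\big\}.$$
Doob's exponential inequality shows that the $X_i$ satisfy the hypothesis of Lemma 5 in Appendix B. The part of $\Xi$ with $\ell\le N/2$ is at most $\sqrt2\max_iX_i$, and the other part is symmetric. This proves the claim.

**Step 2: $\sum_\ell\sqrt{y_\ell}\,\nu_\ell\le C\sqrt{L_2/q}$ for every value of $Z_1,\dots,Z_k$.** We work conditionally on these draws. Let $r_0=\lceil\log_2(2q)\rceil$. For $1\le r\le r_0$, let $\psi_r$ be the piecewise linear tent on $[2^{-r-1},2^{-r+1}]$ with peak $2^{-r/2}$ at $2^{-r}$. Let $\Psi$ consist of these tents and their reflections about $1/2$. Each point lies in the open support of at most four tents, and
$$\sqrt{\min(x,1-x)}\le q^{-1/2}+\sqrt2\sum_{\psi\in\Psi}\psi(x).\tag{8}$$
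Summation by parts and the symmetry of $F$ give
$$\sum_\ell\psi(\ell/N)\nu_\ell=\int_0^1\psi'(x)\,g_k(\lfloor Nx\rfloor)\,dx=q^{-1/2}\,\mathbb E[F\zeta_\psi],\qquad\zeta_\psi=q^{-1/2}\sum_{j>k}\psi'(W_j).$$

Write $F=F_\psi+\mathbf 1_{E_\psi}$, where $F_\psi$ indicates a violation outside the open support of $\psi$. Moving one $W_j$ within that support leaves $F_\psi$ unchanged, and $\int\psi'=0$. So $\mathbb E[F_\psi\zeta_\psi]=0$. On $E_\psi$, there is a violation and all violations lie in that support. At most four of the events $E_\psi$ can therefore occur together, and
$$\sum_\psi\mathbb E[F\zeta_\psi]\le4\,\mathbb E\max_\psi|\zeta_\psi|.$$
The variable $\zeta_{\psi_r}$ has variance $3$, and its summands are bounded by $4\cdot2^{-(r_0-r)/2}$. Bernstein's inequality and Lemma 5, with $i=r_0-r$, bound the last expectation by $C\sqrt{L_2}$. The claim follows from (8).

Inserting both steps in (7) gives
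$$|\beta_{k+1}-\beta_k|\le\frac{CL_2}N\sqrt{\frac m{m-k}}.$$
We conclude by summing over $k$ and using (2). ∎

### A.9 Proof of Theorem 4: lower bound

Let $m$ be large and $\varepsilon\le1$. We use the indices $j_r=4^r$ lying in $[m^{1/4},m^{1/2}]$. Their number is $J\asymp\log m$. For a small constant $a\le1/2$, set
$$u^2=a\min(\log J,1/\varepsilon),\qquad\sigma^2=\varepsilon u^2=a\min(\varepsilon\log J,1).$$
Define
$$Y_r(x)=\exp\Big(u\,\frac{j_r-Mx_{j_r}}{\sqrt{j_r}}-\frac{u^2}2\Big),\qquad Y(x)=\frac1J\sum_rY_r(x),\qquad f(x)=1-e^{-Y(x)}.$$
If the $\mathcal E_r$ are i.i.d. standard exponential, then $f(x)=\mathbb P(\exists r:Y_r(x)>J\mathcal E_r)$. So $f$ is a mixture of indicators of envelopes, and it suffices to prove $\mathbb Ef(P)-\mathbb Ef(U)\ge c\sigma^2$. Below, $Y_r$ and $Y$ are evaluated at $U$ unless stated otherwise. All $o(1)$ terms are uniform in $n$ and $a$.

**Step 1: $Y\to1$ in mean square.** We can write $MU_j=\mathbb E[\mathcal E_1+\dots+\mathcal E_j\mid U]$, with a new sequence of i.i.d. exponentials. Moreover $\mathbb Ee^{s(1-\mathcal E_1)}\le e^{s^2/2}$ for $s\ge0$. By Jensen's inequality,
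$$\mathbb E[Y_rY_t]\le\exp\big(u^22^{-|r-t|}\big)\le1+2^{-|r-t|}\sqrt J.$$
Hence $\mathbb EY^2\le1+o(1)$ and $J^{-2}\sum_r\mathbb EY_r^2=o(1)$.

For the first moment, let $j=j_r$, $s=uM/\sqrt j$ and $v=s/(M-j)$. Then
$$\mathbb Ee^{-sU_j}\ge\mathbb E(1-U_j)^s=\prod_{i=1}^j\frac{M-i}{M-i+s}\ge(1+v)^{-j}.$$
Since $\log(1+v)\le v-v^2/2+v^3/3$, we get $\log\mathbb EY_r\ge-C(uj^{3/2}/M+u^3/\sqrt j)=-o(1)$. This proves the claim.

**Step 2: expansion on a good event.** Use the coupling representation, and write $Y_r(P)=Y_re^{\zeta_r}$ and $\varrho_r=MU_{j_r}/j_r$. Given $U$, each $\zeta_r$ is a sum of independent centered variables bounded by $u\varepsilon\le\sigma\le1$. For $r\le t$,
$$\mathbb E[\zeta_r\zeta_t\mid U]=\sigma^2\varrho_r\,2^{-(t-r)}(1-U_{j_t}).\tag{9}$$
Let $\Omega$ be the event that $1/2\le\varrho_r\le2$ for all $r$. By Chebyshev's inequality, $\mathbb P(\Omega^c)\le Cm^{-1/4}$.

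Put $\pi_r=e^{\zeta_r}-1-\zeta_r$, so that $\zeta_r^2/2+\zeta_r^3/6\le\pi_r\le\zeta_r^2e^{|\zeta_r|}$. On $\Omega$, the conditional variance of $\zeta_r$ lies in $[\sigma^2/4,2\sigma^2]$. Its third moment is at most $\sigma$ times that variance in absolute value. By Bennett's inequality, $\zeta_r/\sigma$ also has bounded exponential moments. Thus, on $\Omega$,
$$\mathbb E[\pi_r\mid U]\ge\sigma^2/12,\qquad\mathbb E[\pi_r^2\mid U]\le C\sigma^4.$$

Write $Y(P)-Y=A+B$, with $A=J^{-1}\sum_rY_r\zeta_r$ and $B=J^{-1}\sum_rY_r\pi_r$. Taylor's formula gives $f(P)-f(U)\ge e^{-Y}(A+B)-A^2-B^2$. Using (9) for $A$ and Minkowski's inequality for $B$, we obtain on $\Omega$
$$\mathbb E[f(P)-f(U)\mid U]\ge\frac{\sigma^2}{12}Ye^{-Y}-\frac{6\sigma^2}{J^2}\sum_rY_r^2-C\sigma^4Y^2.$$
By Step 1 and $\sigma^2\le a$, the event $\Omega$ contributes at least $\sigma^2\big(\frac1{12e}-Ca-o(1)\big)$.

**Step 3: the complement.** For any $b_r\ge0$, the second partial derivatives of $\zeta\mapsto1-\exp(-\sum_rb_re^{\zeta_r})$ are bounded by $1$ in absolute value. By Taylor's formula and (9),
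$$\mathbb E[f(P)-f(U)\mid U]\ge-J\sigma^2\sum_r\varrho_r.$$
Since $\mathbb E\varrho_r^2\le2$, the event $\Omega^c$ contributes at least $-J^2\sigma^2\sqrt{2\mathbb P(\Omega^c)}=-o(\sigma^2)$.

For a small fixed $a$, we conclude that $\Delta^{\rm env}_{n,m}\ge c\min(1,\varepsilon\log J)$. ∎

## B Technical lemma

**Lemma 5.** *Suppose that $X_0,\dots,X_d$ satisfy $\mathbb P(|X_i|>x)\le2\exp\big(-c\min(x^2,2^{i/2}x)\big)$ for all $x>0$. Then $\mathbb E\max_i|X_i|\le C\sqrt{\log(d+2)}$.*

*Proof.* By a union bound,
$$\mathbb P\big(\max_i|X_i|>x\big)\le\min\big(1,\,2(d+1)e^{-cx^2}\big)+2\sum_{i\ge0}e^{-c2^{i/2}x}.$$
Over $x>0$, the first term integrates to at most $C\sqrt{\log(d+2)}$ and the second to a constant. ∎
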